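\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand\theenumi{\alph{enumi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Throughput and Delay of Coded Broadcast over Gauss--Markov Rayleigh Fading with Arbitrary Correlation across Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source broadcasts blocks of $k$ packets to $n$ users by random linear network coding over a large field. For independent erasure channels, the throughput is known to have a phase transition at $k=\Theta(\ln n)$. We determine what replaces $\ln n$ when erasures are outages of Rayleigh fading channels with an arbitrary correlation matrix across users. The users have equal mean signal-to-noise ratios and a common Gauss--Markov time correlation with coherence time $\tau$. We prove that the mean decoding delay is $\Theta(k+\tau D)$, where $D$ is the multiuser diversity gain, that is, the expected largest channel power gain. The constants depend only on the erasure probability. When $D\to\infty$, the throughput tends to zero if $k=o(\tau D)$ and to capacity if $k=\omega(\tau D)$. For fixed $\tau$, we also determine the excess of the mean delay over its value at capacity, up to constant factors and an additive constant, for every $k$, $n$ and correlation matrix. For large $D$ and $k\ge D$, the relative excess lies between the orders $(D/k)^{1/2}$ and $(D/k)^{1/3}$, and both occur.
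\end{abstract}

\section{Introduction}
Many wireless systems deliver the same data to a large audience, as when a base station streams to a stadium or a gateway updates a field of sensors. Under random linear network coding (RLNC), the source sends combinations of a block of $k$ packets until each of the $n$ users has received $k$ of them. A larger coding window $k$ improves the \emph{throughput} but lengthens the \emph{decoding delay}. Swapna, Eryilmaz and Shroff \cite{SES} located the critical window for independent channels with erasure probability $p$. The throughput vanishes if $k=o(\ln n)$ and approaches the capacity $1-p$ if $k=\omega(\ln n)$.

Nearby users share scatterers, so their channels are not independent. For memoryless dependent channels, \cite{SES} shows that $k=\omega(\ln n)$ remains sufficient, and points out that it need not be necessary. This leaves open which property of the channel determines the window.

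We answer this question for a standard physical model. The channel gains are jointly complex Gaussian with an arbitrary correlation matrix, they have equal variances and a common first-order time correlation, and a packet is erased exactly when the gain is below a threshold. For this model, our contributions are:
\begin{itemize}
\item We show that the mean decoding delay is $\Theta(k+\tau D)$, with constants depending only on $p$ (Theorem~\ref{thm:main}). Here $\tau$ is the coherence time and $D$ is the expected largest power gain among the users. When $D\to\infty$, the throughput has its phase transition at $k=\Theta(\tau D)$.
\item For fixed $\tau$, we determine how far the mean delay exceeds $k/(1-p)$, up to constant factors and an additive constant (Theorem~\ref{thm:excess}). The formula holds for every $k$, every $n$ and every correlation matrix.
\item We find a regime that independent channels do not have. For strongly correlated users the excess delay can grow as $k^{2/3}$ rather than $k^{1/2}$, and this is the worst case (Corollary~\ref{cor:range} and Section~\ref{sec:studies}).
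\item We extend Theorem~\ref{thm:main} to general outage rules and to unequal erasure probabilities bounded away from $0$ and $1$.
\end{itemize}

The quantity $D$ is the power gain that opportunistic scheduling obtains by serving the best user \cite{VTL}. Thus the longest fade of the worst user is governed by the peak gain of the best one, whatever the correlation matrix.

Section~\ref{sec:related} discusses earlier work and a motivating example. Section~\ref{sec:model} defines the model, and Section~\ref{sec:analysis} states and proves the two theorems. Section~\ref{sec:studies} evaluates them for particular channels. Extensions and conclusions follow in Sections~\ref{sec:ext} and~\ref{sec:conc}.

\section{Related Work and Motivating Example}
\label{sec:related}
The delay of coded broadcast is studied in \cite{EOMA,XW}. Yang and Shroff \cite{YS} sharpened the phase transition of \cite{SES} by finding the limiting throughput as a function of $\lim k/\ln n$. Their channels are Markov in time but independent across users.

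The closest mathematical results concern random hyperplane tessellations, which also count threshold crossings of correlated Gaussian variables. Plan and Vershynin \cite{PV} bounded the uniform deviation of such counts by a Gaussian width. Oymak and Recht \cite{OR} improved the bound by treating a net and its small neighborhoods separately, and Bilyk and Lacey \cite{BL} used a Gaussian process with square-root distances. Dirksen, Mendelson and Stollenwerk \cite{DMS} showed, for shifted hyperplanes and particular sets, that a cubic dependence on the accuracy is necessary. Our upper bound follows this line of work, and the exponent $1/3$ is the analogue of theirs. What we add is a matching lower bound for every configuration, with no convexity assumption, and for the one-sided deviation that determines delay.

Our lower bounds adapt two known methods. Lemma~\ref{lem:hit} follows Neeman's multidimensional form \cite{Neeman} of Borell's noise stability inequality \cite{Borell}. We observe that the argument needs only upper bounds on the magnitudes of the correlations. Lemma~\ref{lem:coarse} uses soft-maximum interpolation, as in \cite{Chatterjee}.

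The next example shows why a model of the dependence is needed: pairwise erasure statistics do not determine the window.

\begin{example}
Consider two memoryless channels. In the first, every pair of Rayleigh gains has correlation $\sqrt{1-1/\ln n}$. Two users are then in different states with probability $\Theta((\ln n)^{-1/2})$, by Lemma~\ref{lem:geom}. Here $D=\Theta(1)$, so Theorem~\ref{thm:main} shows that even $k=1$ gives a throughput bounded away from zero.

In the second channel, a common state is drawn in each slot. Each user independently replaces it by a fresh state with probability $\gamma$. For a suitable $\gamma=\Theta((\ln n)^{-1/2})$, every pair of users has exactly the same erasure law as in the first channel. However, each user is now independently forced into $T$ consecutive erasures with probability $(\gamma p)^T$. The mean delay is therefore $\Omega(\ln n/\ln\ln n)$, and the throughput vanishes for every window of smaller order.
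\end{example}

\section{System Model}
\label{sec:model}
One source broadcasts one packet per slot to $n$ users.

\begin{definition}[Correlated Fading Channel]
Fix $a\in[0,1)$, $\theta>0$ and unit vectors $x_1,\dots,x_n\in\mathbb{C}^n$. Let $g[t]$, $t\in\mathbb{Z}$, be the stationary solution of
\[
g[t]=a\,g[t-1]+\sqrt{1-a^2}\,\xi[t],
\]
where the $\xi[t]$ are independent $\mathcal{CN}(0,I)$ vectors. User $i$ has gain $h_i[t]=x_i^*g[t]$. It receives the packet of slot $t$ if $|h_i[t]|>\theta$, in which case it is \textsc{on} and $C_i[t]=1$. Otherwise it is \textsc{off} and $C_i[t]=0$.
\end{definition}

Every correlation matrix can be written as $r_{ij}=x_i^*x_j$. We put
\[
\mu=1-p=e^{-\theta^2},\qquad \tau=\sum_{t\in\mathbb{Z}}a^{|t|}=\frac{1+a}{1-a}.
\]
Orthogonal $x_i$ and $a=0$ give the time-invariant model of \cite{SES}. As in that paper, the field is taken large enough that any $k$ received combinations decode the block. No block code can use fewer receptions, so our lower bounds on delay apply to all block codes.

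\begin{definition}[Decoding Delay]
Let $N_i(T)=\sum_{t=1}^TC_i[t]$, and let $Y_i$ be the first $T$ with $N_i(T)=k$. The decoding delay of a block started in the stationary state is $U=\max_iY_i$.
\end{definition}

\begin{definition}[Throughput]
Let $B(s,t)$ be the number of blocks completed in $(s,t]$ by a source that starts at time $s$ and sends blocks back to back. The throughput is $\eta=\lim_{t\to\infty}kB(0,t)/t$.
\end{definition}

The number $B(s,t)$ is the largest number of disjoint subintervals in each of which every user receives at least $k$ packets. Hence $B(0,u)-B(0,t)-B(t,u)\in\{0,1\}$. By the ergodic theorem, $\eta$ exists and lies between $k\E B(0,T)/T$ and $k(\E B(0,T)+1)/T$ for every $T$. In particular,
\begin{equation}
\frac{k}{T}P(U\le T)\le\eta\le\frac{k}{T}+P(U\le T).
\label{eq:eta}
\end{equation}
Also $\eta\le\mu$, and $\eta=k/\E U$ when $a=0$.

\begin{definition}[Multiuser Diversity Gain]
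We set $D=\E\max_i|h_i[1]|^2$.
\end{definition}

For independent users, $D=\sum_{j\le n}1/j\sim\ln n$. The distance between two users is
\[
\rho_{ij}=\sqrt{1-|r_{ij}|^2}=\|x_ix_i^*-x_jx_j^*\|_{\rm op}=\tfrac{1}{\sqrt2}\|x_ix_i^*-x_jx_j^*\|_F.
\]
After multiplying $h_j$ by a constant phase, which does not affect its erasures, we can write
\begin{equation}
h_j=|r_{ij}|h_i+\rho_{ij}\zeta,
\label{eq:pair}
\end{equation}
with $\zeta\sim\mathcal{CN}(0,1)$ independent of $h_i$. Thus $\big||h_i|-|h_j|\big|$ is at most the modulus of a Gaussian variable of variance at most $2\rho_{ij}^2$. We will often use that the density $2xe^{-x^2}$ of $|h_i|$ is less than $1$.

The matrix $M_{ij}=(1+|r_{ij}|^2)/2$ is positive semidefinite by the Schur product theorem. Let $G$ be a centered real Gaussian vector with covariance $M$. Then $\E(G_i-G_j)^2=\rho_{ij}^2$. We put $w=\E\max_iG_i$.

\section{Analysis of RLNC for Correlated Fading Channels}
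\label{sec:analysis}
Our first result identifies the critical window.

\begin{theorem}
\label{thm:main}
There are constants $c_1,c_2>0$, depending only on $p$, such that for all $n$, $k$, $a$ and all correlation matrices,
\begin{equation}
c_1(k+\tau D)\le\E U\le c_2(k+\tau D).
\label{eq:main}
\end{equation}
Moreover, along any sequence of systems with $p$ fixed and $D\to\infty$:
\begin{enumerate}
\item if $k=o(\tau D)$, then $\eta\to0$;
\item if $k=\omega(\tau D)$, then $\eta\to1-p$;
\item if $k=\Theta(\tau D)$, then $\liminf\eta>0$.
\end{enumerate}
\end{theorem}

We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds up to constant factors, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We use the following standard facts, in which $X$ and $X'$ are centered real Gaussian vectors on $N$ indices and $d_{ij}^2=\E(X_i-X_j)^2$.
\begin{itemize}
\item[(G1)] \emph{Comparison and minoration} \cite{LT}. If $d_{ij}^2\le\E(X_i'-X_j')^2$ for all $i,j$, then $\E\max X_i\le\E\max X_i'$. If $d_{ij}\ge\delta$ for all $i\ne j$, then $\E\max X_i\gtrsim\delta\sqrt{\ln N}$.
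\item[(G2)] \emph{Concentration} \cite{LT}. A supremum of centered Gaussian variables of variance at most $\sigma^2$ deviates from its mean by $u$ or more, in a given direction, with probability at most $e^{-u^2/(2\sigma^2)}$.
\item[(G3)] \emph{Generic chaining and majorizing measures} \cite{Talagrand,Dirksen}. Let $b\ge0$. If $P(|Z_i-Z_j|>d_{ij}\sqrt u+bu)\le2e^{-u}$ for all $i,j$ and $u>0$, then
\[
\big\|\max_{i,j}|Z_i-Z_j|\big\|_4\lesssim\E\max_iX_i+b\ln N.
\]
\item[(G4)] \emph{Symmetric convex sets.} Under a centered Gaussian measure, such sets are positively correlated \cite{Royen}. Translating one cannot increase its probability (Anderson's inequality).
\end{itemize}

\subsection{Throughput and Delay Analysis}
In this subsection, implied constants depend only on $p$. The first lemma says that any behavior which one user shows with probability at least $e^{-w^2/8}$ is likely to be shown by some user.

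\begin{lemma}
\label{lem:hit}
Let $A\subset[0,\infty)^T$ be a Borel set containing the trajectory $(|h_1[t]|)_{1\le t\le T}$ with probability $\pi\in(0,1)$. With $\Phi$ the standard normal distribution function,
\begin{equation}
P(\text{no user's trajectory is in }A)\le P\big(\max_iG_i\le\Phi^{-1}(1-\pi)\big).
\label{eq:hit}
\end{equation}
If $\pi\ge e^{-w^2/8}$, the right side is at most $e^{-w^2/8}$.
\end{lemma}
\begin{IEEEproof}
Users with $|r_{ij}|=1$ have the same trajectory and the same $G_i$, so keep one from each such class. Then $M_{ij}>|r_{ij}|$ for $i\ne j$. Replacing $M$ by $(1-\gamma)M+\gamma I$, and letting $\gamma\downarrow0$ at the end, we may assume that $M$ is nonsingular.

Let $F(z)=P(G_i\le z_i\text{ for all }i)$, and let $J(u)=F(z)$ with $z_i=\Phi^{-1}(u_i)$. The function $J$ is smooth on $(0,1)^n$ and continuous on $[0,1]^n$. Conditioning on $G_i$ gives
\[
\frac{\partial J}{\partial u_i}=P(G_j-M_{ij}G_i\le z_j-M_{ij}z_i\text{ for all }j\ne i).
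\]
Put $\varphi_i=\Phi'(z_i)$ and, for $i\ne j$, $F_{ij}=\partial^2F/\partial z_i\partial z_j\ge0$. Differentiating again,
\[
\frac{\partial^2J}{\partial u_i\partial u_j}=\frac{F_{ij}}{\varphi_i\varphi_j}\quad(i\ne j),\qquad
\frac{\partial^2J}{\partial u_i^2}=-\frac{1}{\varphi_i^2}\sum_{j\ne i}M_{ij}F_{ij}.
\]

Realize $(g[1],\xi[2],\dots,\xi[T])$ as $W(1)$, where $W$ is an isotropic Brownian motion in $\mathbb{C}^{nT}$, viewed as a real Euclidean space. The trajectory of user $i$ depends only on the projection of $W(1)$ on $E_i=\mathbb{C}x_i\times\dots\times\mathbb{C}x_i$. For $v\in E_i$ and $v'\in E_j$ we have $|\langle v,v'\rangle|\le|r_{ij}|\,\|v\|\|v'\|$.

Let $S_i(s)$ be the conditional probability, given $W$ up to time $s$, that trajectory $i$ is outside $A$. For $s<1$ it lies in $(0,1)$, and $dS_i=\varphi_i\langle v_i,dW\rangle$ for some $v_i\in E_i$, with $\varphi_i$ evaluated at $S_i(s)$. By It\^o's formula, the drift of $J(S(s))$ is a positive multiple of
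\[
\sum_{i\ne j}F_{ij}\Big(\langle v_i,v_j\rangle-M_{ij}\frac{\|v_i\|^2+\|v_j\|^2}{2}\Big)\le0.
\]
Hence $J(S(s))$ is a bounded supermartingale. At $s=1$ it is the indicator of the event on the left of \eqref{eq:hit}, and at $s=0$ it is the right side. The last assertion follows from (G2) and $\Phi^{-1}(1-\pi)\le\sqrt{2\ln(1/\pi)}\le w/2$.
\end{IEEEproof}

\begin{lemma}
\label{lem:D}
We have $D\asymp1+w^2$.
\end{lemma}
\begin{IEEEproof}
The upper bound follows from \eqref{eq:pair} and (G3), with $Z_i=|h_i[1]|$ and $b=0$. Lemma~\ref{lem:hit} with $T=1$ gives $P(\max_i|h_i[1]|^2\le w^2/8)\le e^{-w^2/8}$. Together with $D\ge1$, this gives the lower bound.
\end{IEEEproof}

Time correlation is handled by a known decoupling inequality (cf.\ \cite{KLS}).

\begin{lemma}
\label{lem:dec}
For nonnegative functions $f_t$, we have $\E\prod_{t=1}^Tf_t(g[t])\le\prod_{t=1}^T\|f_t(g[t])\|_\tau$. Hence a Chernoff bound $e^{-u}$ for a sum over independent slots remains valid here with $e^{-u/\tau}$ in its place.
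\end{lemma}
\begin{IEEEproof}
The case $a=0$ is clear. Otherwise put $q=1+a$ and $q'=1+1/a$, so that $a^2=(q-1)/(q'-1)$. By Nelson's theorem \cite{Nelson}, the transition operator $\mathcal{P}$ is a contraction from $L^q$ to $L^{q'}$. Since $1/q=1/\tau+1/q'$, H\"older's inequality gives $\|f\cdot\mathcal{P}f'\|_q\le\|f\|_\tau\|f'\|_q$. Apply this repeatedly to $f_1\mathcal{P}(f_2\mathcal{P}(\cdots))$. Taking the $f_t$ to be exponentials gives the second assertion.
\end{IEEEproof}

\begin{lemma}
\label{lem:service}
For $0<s<\mu/5$, let $R_s=\sup_{t\ge0}\,[(\mu-3s)t-\min_iN_i(t)]$. Then $\E R_s\le c(s)\tau D$ for a constant $c(s)$.
\end{lemma}
\begin{IEEEproof}
Let $\chi(z)=\min\{1,(|z|-\theta)_+/s\}$. Then $\chi(h_i[t])\le C_i[t]$ and $\bar\chi:=\E\chi(h_i[t])\ge\mu-s$. Put
\[
Z_T=\max_i\Big|\sum_{t=1}^T(\chi(h_i[t])-\bar\chi)\Big|.
\]
By \eqref{eq:pair} and Lemma~\ref{lem:dec}, the difference of the sums of users $i$ and $j$ is subgaussian with parameter $O(\rho_{ij}\sqrt{\tau T}/s)$. A single sum has parameter $O(\sqrt{\tau T})$. By (G3) and Lemma~\ref{lem:D}, $\|Z_T\|_4\lesssim\sqrt{\tau DT}/s$.

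Let $T_0=1$ and $T_{m+1}=\lceil(1+s)T_m\rceil$. For $T_m\le t<T_{m+1}$,
\[
(\mu-3s)t-\min_iN_i(t)\le(\mu-2s)T_m-\min_iN_i(T_m)\le\min\{T_m,\,Z_{T_m}-sT_m\}.
\]
Markov's inequality for $Z_{T_m}^4$ gives $\E R_s\lesssim\sum_mT_m\min\{1,s^{-8}(\tau D/T_m)^2\}$. Since $T_m$ grows geometrically, this sum is at most $c(s)\tau D$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Since $\min_iN_i(U)=k$, we have
\begin{equation}
U\le\frac{k+R_s}{\mu-3s}.
\label{eq:UR}
\end{equation}
Taking $s=\mu/6$ proves the upper bound in \eqref{eq:main}.

For the lower bound, we claim that there is $q_0=q_0(p)\in(0,1)$ with
\begin{equation}
P(N_1(T)=0)\ge q_0^{\lceil T/\tau\rceil}.
\label{eq:fade}
\end{equation}
Being \textsc{off} throughout a set of slots is a symmetric convex event. By (G4), it suffices to consider a run of $\lceil\tau\rceil$ slots. If $a\le1/2$, the run has at most three slots, and its probability is at least $p^3$. If $a>1/2$, the gains in the run are samples of a complex Ornstein--Uhlenbeck process with covariance $e^{-|u|}$, taken in an interval of length at most $\tau\ln(1/a)\le4$. That process stays in the disc of radius $\theta$ throughout $[0,4]$ with positive probability. This proves \eqref{eq:fade}.

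Suppose that $w$ exceeds a large constant, and put $T^*=\lfloor\tau\lfloor w^2/(8\ln(1/q_0))\rfloor\rfloor$. Then $T^*\asymp\tau D$. By \eqref{eq:fade} and Lemma~\ref{lem:hit}, some user receives nothing in the first $T^*$ slots, except with probability $e^{-w^2/8}$. Thus
\begin{equation}
P(U\le T^*)\le e^{-w^2/8},
\label{eq:Tstar}
\end{equation}
and $\E U\gtrsim\tau D$. If $w$ is bounded, \eqref{eq:fade} gives $\E U\ge q_0\lfloor\tau\rfloor\gtrsim\tau D$ directly. Since also $U\ge k$, \eqref{eq:main} follows.

\emph{Proof of (a):} Use \eqref{eq:Tstar} in the upper bound of \eqref{eq:eta}.

\emph{Proof of (b):} For fixed $s$, Lemma~\ref{lem:service} gives $R_s/k\to0$ in probability. By \eqref{eq:UR}, $P(U\le k/(\mu-4s))\to1$. Then \eqref{eq:eta} gives $\liminf\eta\ge\mu-4s$. Let $s\downarrow0$.

\emph{Proof of (c):} Use the lower bound of \eqref{eq:eta} with $T=\lceil2\E U\rceil$.
\end{IEEEproof}

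\subsection{The Mean Decoding Delay Near Capacity}
We now estimate $\E U-k/\mu$. In this subsection, implied constants depend only on $p$ and $a$.

For $0<\eps\le1$, let $G^\eps$ be a centered real Gaussian vector with
\begin{equation}
\E(G_i^\eps-G_j^\eps)^2=\sqrt{\rho_{ij}^2+\eps^2}-\eps\asymp\min\{\rho_{ij},\rho_{ij}^2/\eps\}.
\label{eq:metric}
\end{equation}
It exists by Schoenberg's theorem \cite{Schoenberg}, since $\rho$ is a Euclidean distance and $u\mapsto\sqrt{u+\eps^2}-\eps$ has a completely monotone derivative. For a set $S$ of users, put $w_\eps(S)=\E\max_{i\in S}G_i^\eps$. We omit $S$ when it contains all users. By (G1), $w_\eps$ is nonincreasing in $\eps$ and
\begin{equation}
w\lesssim w_\eps\lesssim w/\sqrt\eps.
\label{eq:wrange}
\end{equation}
Define
\[
\psi(k)=\inf_{0<\eps\le1}\{k\eps+\sqrt k\,w_\eps\},\qquad\Psi(k)=D+\psi(k).
\]

\begin{theorem}
\label{thm:excess}
There are constants $c_3,c_4>0$, depending only on $p$ and $a$, such that for all $n$, $k$ and all correlation matrices,
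\[
c_3\Psi(k)-c_4\le\E U-\frac{k}{1-p}\le c_4\Psi(k).
\]
\end{theorem}

The proof compares two measures of how far the worst user falls behind:
\[
\Lambda(T)=\max_i\,[N_1(T)-N_i(T)],\qquad\Delta(T)=\E\max_i\,[\mu T-N_i(T)]=\E\Lambda(T).
\]
We treat separated users and clusters of close users by different methods. Call $S$ \emph{$\eps$-separated} if $\rho_{ij}>\eps$ for all distinct $i,j\in S$. For $\eps\le1/2$ and a user $o$, define the cluster $\mathcal{N}_o=\{i:\rho_{io}\le\eps\}$. After a change of phases, its members satisfy
\[
x_i=\alpha_ix_o+y_i,\qquad y_i\perp x_o,\qquad\|y_i\|\le\eps,\qquad\alpha_i=\sqrt{1-\|y_i\|^2}.
\]
Consequently,
\begin{equation}
h_i[t]=\alpha_ih_o[t]+e_i[t],\qquad e_i[t]=y_i^*g[t],
\label{eq:cluster}
\end{equation}
and the processes $e_i$ are jointly independent of $h_o$. The width of the cluster is
\[
\ell_o(\eps)=\E\max_{i\in\mathcal{N}_o}\operatorname{Re}(y_i^*\xi),\qquad\xi\sim\mathcal{CN}(0,I).
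\]
We write $\Sigma=(a^{|s-t|})_{1\le s,t\le T}$. The eigenvalues of $\Sigma$ lie in $[1/\tau,\tau]$, the range of the spectral density.

\begin{lemma}
\label{lem:geom}
We have $P(C_i[t]\ne C_j[t])\asymp\rho_{ij}$. If $\eps\le1/2$ and $S$ is a maximal $\eps$-separated set, then
\begin{equation}
w_\eps\asymp w_\eps(S)+\max_{o\in S}\frac{\ell_o(\eps)}{\sqrt\eps}.
\label{eq:split}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The disagreement probability is $2P(|h_i|\le\theta<|h_j|)$. Write $\rho=\rho_{ij}$ and use \eqref{eq:pair}. The event requires $\theta-\rho|\zeta|<|h_i|\le\theta$, which has probability $O(\rho)$. Since $|r_{ij}|\ge1-\rho$, the event occurs if $\theta(1-\rho)\le|h_i|\le\theta$ and the component of $\zeta$ along $h_i$ exceeds $2\theta$. This has probability $\Omega(\rho)$.

Within a cluster, $\|y_i-y_j\|\asymp\rho_{ij}$. Indeed, $\rho_{ij}\le\|x_i-x_j\|\lesssim\|y_i-y_j\|$. Conversely, $x_ix_i^*x_o=\alpha_i^2x_o+\alpha_iy_i$ and $\alpha_i\ge3/4$, so $y_i$ is a Lipschitz function of $x_ix_i^*$. By \eqref{eq:metric} and (G1), $w_\eps(\mathcal{N}_o)\asymp\ell_o(\eps)/\sqrt\eps$. This gives the lower bound in \eqref{eq:split}.

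The clusters of $S$ cover all users, and $G_i^\eps-G_o^\eps$ has variance at most $\eps$ on $\mathcal{N}_o$. By (G2),
\[
w_\eps\le w_\eps(S)+\max_{o\in S}w_\eps(\mathcal{N}_o)+O(\sqrt{\eps\ln|S|}).
\]
The last term is $O(w_\eps(S))$ by (G1).
\end{IEEEproof}

\begin{lemma}
\label{lem:upper}
For every $T\ge1$, $\|\Lambda(T)\|_2\lesssim1+\psi(T)$.
\end{lemma}
\begin{IEEEproof}
Put $\eps=(1+\psi(T))/T$, so that $\eps T\ge1$. Since $\Lambda(T)\le T$, we may assume $\eps\le\min\{1/2,1/(4\theta)\}$. Some $\eps'$ satisfies $T\eps'+\sqrt Tw_{\eps'}\le T\eps$, and hence $w_\eps\le w_{\eps'}\le\eps\sqrt T$.

Let $S$ be a maximal $\eps$-separated set containing user $1$. By (G1) and \eqref{eq:split},
\[
\ln|S|\lesssim\eps T,\qquad\ell_o(\eps)\lesssim\eps^{3/2}\sqrt T\quad(o\in S).
\]
For $i,j\in S$, the variable $C_i[t]-C_j[t]$ is centered and bounded, with variance $O(\E(G_i^\eps-G_j^\eps)^2)$. Bernstein's inequality, Lemma~\ref{lem:dec} and (G3) give
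\begin{equation}
\big\|\max_{o\in S}|N_o(T)-N_1(T)|\big\|_2\lesssim\sqrt Tw_\eps+\ln|S|\lesssim\eps T.
\label{eq:net}
\end{equation}

Fix $o\in S$, let $m_t=\max\{\eps,\big||h_o[t]|-\theta\big|\}$, and put
\[
Q_o=\sum_{t=1}^T\frac{\eps^2}{m_t^2},\qquad V_o^2=\max_{i\in\mathcal{N}_o}\sum_{t=1}^T\frac{|e_i[t]|^2}{m_t^2}.
\]
At most $Q_o$ slots have $m_t=\eps$. In any other slot where $o$ is \textsc{on} and $i\in\mathcal{N}_o$ is \textsc{off}, \eqref{eq:cluster} gives $|e_i[t]|\ge(1-\eps^2)(\theta+m_t)-\theta\ge m_t/2$. Therefore
\begin{equation}
N_o(T)-N_i(T)\le Q_o+4V_o^2\qquad(i\in\mathcal{N}_o).
\label{eq:flips}
\end{equation}
The terms of $Q_o$ lie in $[0,1]$ and have mean $O(\eps)$. Lemma~\ref{lem:dec} and a union bound give $\|\max_oQ_o\|_2\lesssim\eps T+\ln|S|\lesssim\eps T$.

Given $h_o$, the variable $V_o$ is distributed as $\max_i\|L\Xi\bar y_i\|$. Here $\Xi$ is a standard complex Gaussian matrix and $L=\operatorname{diag}(1/m_t)\Sigma^{1/2}$, so $\|L\|_{\rm op}\le\sqrt\tau/\eps$ and $\|L\|_F^2=Q_o/\eps^2$. Write the norm as a supremum over unit vectors and apply (G1). This gives Chevet's bound
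\[
\E[V_o\mid h_o]\lesssim\|L\|_{\rm op}\ell_o(\eps)+\eps\|L\|_F\lesssim\sqrt{\eps T}+\sqrt{Q_o}.
\]
By (G2), $V_o-\E[V_o\mid h_o]$ is subgaussian with parameter at most $\eps\|L\|_{\rm op}=O(1)$. Hence $\|\max_oV_o^2\|_2\lesssim\eps T$. Combine this with \eqref{eq:net} and \eqref{eq:flips}.
\end{IEEEproof}

The next two lemmas show that each term of \eqref{eq:split} forces some user to fall behind.

\begin{lemma}
\label{lem:coarse}
If $0<\delta\le1$ and $S$ is $\delta$-separated, then $1+\Delta(T)\gtrsim\min\{\sqrt Tw_\delta(S),\delta T\}$.
\end{lemma}
\begin{IEEEproof}
We may assume that $\delta T$ is large. Suppose first that $\ln|S|\le\kappa\delta T$, where $\kappa$ is a small constant.

Let $\mathcal{G}$ be generated by the $g[t]$ with $t$ odd. Given $\mathcal{G}$, the even slots are independent, and each gain has variance $(1-a^2)/(1+a^2)$. By (G4), every user is \textsc{on} in an even slot with conditional probability at least
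\[
\mu_0=\exp\big(-\theta^2(1+a^2)/(1-a^2)\big).
\]
For even $t\le T$, put $X_t(i)=\E[C_i[t]\mid\mathcal{G}]-C_i[t]$. Then
\[
\mu T-N_i(T)=m_i+\sum_tX_t(i),
\]
where $m_i$ is $\mathcal{G}$-measurable with mean zero. We have $|X_t(i)|\le1$, and $|X_t(i)-X_t(j)|\ge\mu_0$ whenever $C_i[t]\ne C_j[t]$. Let $K_{ij}$ count the even slots in which the two users disagree. By Lemmas~\ref{lem:dec} and~\ref{lem:geom}, there is a constant $c>0$ with
\begin{equation}
P(K_{ij}<c\rho_{ij}T)\le e^{-c\rho_{ij}T}.
\label{eq:K}
\end{equation}

Take $G^\delta$ independent of the channel, put $b^2=e^{-4}\mu_0^2cT$, and define, for $0\le u\le1$,
\[
F(u)=\E\ln\sum_{i\in S}\exp\Big(m_i+u\sum_tX_t(i)+\sqrt{1-u^2}\,bG_i^\delta\Big).
\]
Let $\langle\cdot\rangle$ average over independent $i,j\in S$, each drawn with probability proportional to these exponentials. Gaussian integration by parts gives
\[
F'(u)=\sum_t\E\langle X_t(i)\rangle-\frac{ub^2}{2}\E\langle d_{ij}^2\rangle,\qquad d_{ij}^2=\E(G_i^\delta-G_j^\delta)^2\le\rho_{ij}.
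\]

Fix $t$, and let $\langle\cdot\rangle_v$ be the same average with the coefficient of $X_t$ changed from $u$ to $v\in[0,u]$. Conditional independence gives $\E\langle X_t(i)\rangle_0=0$. Changing the coefficient alters each probability by a factor of at most $e^2$, so
\[
\frac{d}{dv}\langle X_t(i)\rangle_v=\frac12\big\langle(X_t(i)-X_t(j))^2\big\rangle_v\ge\frac{e^{-4}}{2}\big\langle(X_t(i)-X_t(j))^2\big\rangle.
\]
Integrate over $v$, sum over $t$, and use \eqref{eq:K}:
\[
F'(u)\ge\frac{ue^{-4}\mu_0^2}{2}\E\langle K_{ij}-c\rho_{ij}T\rangle\ge-\sum_{i\ne j}c\rho_{ij}Te^{-c\rho_{ij}T}\ge-|S|^2e^{-c\delta T/2}.
\]
The last expression is at least $-1$ if $\kappa\le c/4$. Also $F(1)\le\Delta(T)+\ln|S|$, and $F(0)\ge bw_\delta(S)$ by Jensen's inequality. Therefore
\[
\Delta(T)+1\ge bw_\delta(S)-\ln|S|.
\]
By (G1), $bw_\delta(S)\gtrsim\sqrt{\delta T\ln|S|}\ge\kappa^{-1/2}\ln|S|$. For small $\kappa$, we conclude that $\Delta(T)+1\ge bw_\delta(S)/2$.

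If $\ln|S|>\kappa\delta T$, apply this conclusion to a subset $S'$ of size $\lfloor e^{\kappa\delta T}\rfloor$. By (G1), $\sqrt Tw_\delta(S')\gtrsim\delta T$.
\end{IEEEproof}

In a wide cluster, some user loses the very slots in which the center is barely \textsc{on}.

\begin{lemma}
\label{lem:fine}
There is a constant $A_0$ with the following property. If $\delta\le1/A_0$, $\delta T\ge A_0$ and $\ell_o(\delta)\ge A_0\delta^{3/2}\sqrt T$ for some user $o$, then $\Delta(T)\ge\delta T$.
\end{lemma}
\begin{IEEEproof}
We choose a large constant $L$, and then $A_0$ large in terms of $L$. In particular, $\delta\le1/2$ and $L\delta\le\theta/4$. Write $z_t=h_o[t]$. Let $\mathcal{J}$ consist of the first $\lceil L\delta T\rceil$ slots $t\le T$ with $\theta<|z_t|\le\theta+L\delta$, or of all such slots if there are fewer. By Lemma~\ref{lem:dec}, $\E|\mathcal{J}|\ge cL\delta T$, where $c>0$ does not depend on $L$.

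Condition on $z$, and suppose that $\mathcal{J}$ is not empty. Put $v_t=-3L\delta z_t/|z_t|$ on $\mathcal{J}$ and $v_t=0$ elsewhere, and let $\nu^2=v^*\Sigma^{-1}v$. Then
\[
3L\delta/\sqrt\tau\le\nu\le3L\delta\sqrt{\tau|\mathcal{J}|}\le\ell_o(\delta).
\]
A vector with law $\mathcal{CN}(0,\Sigma)$ is the sum of $v/\nu$ times a $\mathcal{CN}(0,1)$ variable and an independent vector with law $\mathcal{CN}(0,\Sigma-vv^*/\nu^2)$. Applying this to each coordinate of $g$ orthogonal to $x_o$ yields
\begin{equation}
h_i[t]=\alpha_iz_t+\frac{y_i^*\xi}{\nu}v_t+e_i'[t]\qquad(i\in\mathcal{N}_o).
\label{eq:steer}
\end{equation}
Here $\xi\sim\mathcal{CN}(0,I)$. The family $e'$ is independent of $\xi$, and its members are circular Gaussian with variance at most $\delta^2$.

We claim that, with probability at least $1/2$, some $i\in\mathcal{N}_o$ has
\begin{equation}
|y_i^*\xi/\nu-1|\le1/3.
\label{eq:select}
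\end{equation}
Start from $\{o\}$ and add the members of $\mathcal{N}_o$ one at a time. Each addition raises $\E\max\operatorname{Re}(y_i^*\xi)$ by at most $\delta$. So for some subset $\mathcal{H}$ this expectation lies in $[\nu-\delta,\nu]$. Let $\tan(\phi/2)=1/10$. The three variables
\[
\max_{i\in\mathcal{H}}\operatorname{Re}(e^{\mathrm{i}\beta}y_i^*\xi/\nu),\qquad\beta\in\{0,\phi,-\phi\},
\]
have the same law. Since $\nu/\delta$ is large, (G2) shows that all three lie in $[0.99,1.01]$ with probability at least $1/2$. On this event, let $u=y_i^*\xi/\nu$ attain the first maximum. Then $|\operatorname{Re}u-1|\le0.01$ and
\[
|\operatorname{Im}u|\le\frac{1.01-0.99\cos\phi}{\sin\phi}=0.2.
\]
This proves the claim.

Let $i^*$ be the first user satisfying \eqref{eq:select}. Put $i^*=o$ if there is none or if $\mathcal{J}$ is empty. The choice depends only on $z$ and $\xi$. Suppose that \eqref{eq:select} holds. For $t\in\mathcal{J}$, the first two terms of \eqref{eq:steer} have a sum of modulus at most
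\[
(\theta+L\delta)-3L\delta+L\delta=\theta-L\delta.
\]
So $i^*$ is \textsc{off} in that slot with conditional probability at least $1-e^{-L^2}\ge1/2$, while $o$ is \textsc{on}. In a slot where $o$ is \textsc{off}, $i^*$ is \textsc{on} with conditional probability at most $\exp(-(\theta-|z_t|)^2/\delta^2)$. The integral of this bound over $\{|z_t|\le\theta\}$ is at most $\delta$. The remaining slots contribute nonnegatively to $N_o(T)-N_{i^*}(T)$. Hence, for large $L$,
\[
\Delta(T)\ge\E[N_o(T)-N_{i^*}(T)]\ge\tfrac14\E|\mathcal{J}|-\delta T\ge\delta T.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:excess}]
\emph{Step 1: the deficit.} We show that
\begin{equation}
1+\Delta(T)\gtrsim\min\{T,\psi(T)\}.
\label{eq:deficit}
\end{equation}
Assume $\psi(T)>0$, and let $\eps=\min\{1,\psi(T)/(2T)\}$. The definition of $\psi$ gives $w_\eps\ge\eps\sqrt T$. Put $\delta=\eps/A$ for a large constant $A\ge A_0$. Then $w_\delta\ge A\delta\sqrt T$. If $\delta T<A$, then \eqref{eq:deficit} is trivial. Otherwise, let $S$ be a maximal $\delta$-separated set. By \eqref{eq:split}, either $w_\delta(S)\ge\delta\sqrt T$ or some cluster has $\ell_o(\delta)\ge A_0\delta^{3/2}\sqrt T$. Lemma~\ref{lem:coarse} or Lemma~\ref{lem:fine} then gives $1+\Delta(T)\gtrsim\delta T$, which proves \eqref{eq:deficit}.

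\emph{Step 2: a martingale.} Define
\[
f(z)=\sum_{s\ge1}\big[P(C_1[s]=1\mid h_1[0]=z)-\mu\big].
\]
By (G4), the $s$th term is smallest at $z=0$, where its absolute value is $O(a^{2s})$. Its Lipschitz constant is $O(a^s)$. So $f$ is bounded below and $|f(z)|\lesssim1+|z|$. The Markov property shows that
\[
Z_i(t)=\mu t-N_i(t)-f(h_i[t])
\]
is a martingale of mean zero for the filtration of $g$. Given the past, each user is \textsc{on} with probability at least $\mu_0$. Hence each $Y_i$ is stochastically dominated by a sum of $k$ geometric variables. This justifies the optional stopping below, by dominated convergence.

\emph{Step 3: the lower bound.} Let $i^*$ minimize $N_i(k)$. Then $k\le Y_{i^*}\le U$, and $\E Z_{i^*}(Y_{i^*})=\E Z_{i^*}(k)$. The bounds on $f$ give
\begin{equation}
\mu\E U-k\ge\Delta(k)-O(\sqrt D).
\label{eq:stop}
\end{equation}
By \eqref{eq:wrange}, $w\sqrt k\lesssim\psi(k)\lesssim k+\sqrt{kD}$.

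If $k\le c_1\mu D/2$, then $\Psi(k)\lesssim D$, and Theorem~\ref{thm:main} gives $\E U-k/\mu\ge c_1D/2$. Otherwise $w^2\lesssim\psi(k)\lesssim k$, so \eqref{eq:deficit} and Lemma~\ref{lem:D} give $1+\Delta(k)\gtrsim\Psi(k)$. For any fixed $\gamma>0$, the error in \eqref{eq:stop} is at most $\gamma\Psi(k)+O(1/\gamma)$. The lower bound follows.

\emph{Step 4: the upper bound.} Let $\sigma=Y_1$. For a Borel set $\mathcal{E}$, sum over the value $t$ of $\sigma$ and shift time by $t$. This gives
\[
P(g[\sigma]\in\mathcal{E})\le\E\Big[\mathbf{1}\{g[0]\in\mathcal{E}\}\,\#\Big\{s\ge0:\sum_{u=1}^sC_1[-u]=k-1\Big\}\Big].
\]
The process $g$ is reversible, so the count has mean at most $1/\mu_0$ given $g[0]$. Thus
\begin{equation}
P(g[\sigma]\in\mathcal{E})\le P(g[0]\in\mathcal{E})/\mu_0.
\label{eq:density}
\end{equation}
In particular, $\mu\E\sigma-k=\E f(h_1[\sigma])=O(1)$.

After time $\sigma$, no user needs more than $\Lambda(\sigma)$ further packets. Let $R'$ be the variable $R_{\mu/6}$ for the slots after $\sigma$. As in \eqref{eq:UR},
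\[
U-\sigma\le\frac{2}{\mu}(\Lambda(\sigma)+R').
\]
The strong Markov property, \eqref{eq:density} and Lemma~\ref{lem:service} give $\E R'\lesssim D$.

It remains to bound $\E\Lambda(\sigma)$. The process $V(t)=\max_i(Z_i(t)-Z_1(t))$ is a nonnegative submartingale, and $|V(t)-\Lambda(t)|\lesssim1+\max_i|h_i[t]|$. For integers $j\ge1$ we have $\psi(jk)\le j\psi(k)$. Doob's inequality and Lemma~\ref{lem:upper} therefore give $\|\max_{t\le jk}V(t)\|_2\lesssim j\Psi(k)$. Also $P(\sigma>(j-1)k)\lesssim e^{-cj}$ for a constant $c>0$. By the Cauchy--Schwarz inequality,
\[
\E V(\sigma)\le\sum_{j\ge1}P(\sigma>(j-1)k)^{1/2}\big\|\max_{t\le jk}V(t)\big\|_2\lesssim\Psi(k).
\]
Finally, \eqref{eq:density} gives $\E\Lambda(\sigma)\le\E V(\sigma)+O(\sqrt D)\lesssim\Psi(k)$.
\end{IEEEproof}

\begin{corollary}
\label{cor:range}
For fixed $p$ and $a$ there is $D_0$ such that, whenever $k\ge D\ge D_0$,
\[
\Big(\frac Dk\Big)^{1/2}\lesssim\frac{(1-p)\E U}{k}-1\lesssim\Big(\frac Dk\Big)^{1/3}.
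\]
\end{corollary}
\begin{IEEEproof}
Use \eqref{eq:wrange} and Lemma~\ref{lem:D} in Theorem~\ref{thm:excess}. Take $\eps=(D/k)^{1/3}$ for the upper bound. For large $D_0$, the additive constant is absorbed.
\end{IEEEproof}

For $a=0$, the middle expression is $(1-p)/\eta-1$, so it measures the gap to capacity.

\section{Case Studies}
\label{sec:studies}
We evaluate the two theorems analytically for three families of channels, with $n\ge2$.

\noindent\emph{Study 1) Independent users:} All distances equal $1$, so $w_\eps^2\asymp\ln n$ for every $\eps$. The critical window is $\Theta(\tau\ln n)$, and
\[
\Psi(k)\asymp\ln n+\sqrt{k\ln n}.
\]
This agrees in order with the extreme value approximation of \cite{SES}, and it attains the lower bound of Corollary~\ref{cor:range}.

\noindent\emph{Study 2) Equally correlated users:} If all distances equal $\rho>0$, then $w_\eps^2\asymp\rho^2\ln n/(\rho+\eps)$ and $D\asymp1+\rho^2\ln n$. Minimizing over $\eps$ gives
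\[
\Psi(k)\asymp1+\begin{cases}
\rho^2\ln n,&k\le\rho^2\ln n,\\
(k^2\rho^2\ln n)^{1/3},&\rho^2\ln n\le k\le\rho^{-1}\ln n,\\
(k\rho\ln n)^{1/2},&k\ge\rho^{-1}\ln n.
\end{cases}
\]
When $\rho^2\ln n$ is large, the middle range attains the upper bound of Corollary~\ref{cor:range}. In that range the window grows as the inverse cube of the relative excess delay. The square-root behavior predicted by the central limit theorem begins only at $\rho^{-3}$ times the critical window.

\noindent\emph{Study 3) Dense networks:} Place the users anywhere in the plane, under isotropic scattering at wavelength $\lambda$. Users at distance $s$ have correlation $J_0(2\pi s/\lambda)$, so $\rho\asymp\min\{1,s/\lambda\}$. Let $n_\lambda\ge2$ be the largest number of users at mutual distance at least $\lambda$. For $u\le1$, the users can be covered by $O(n_\lambda/u^2)$ balls of $\rho$-radius $u$. Dudley's entropy bound \cite{LT} and (G1) give $w_\eps^2\asymp\ln n_\lambda$. The critical window is therefore $\Theta(\tau\ln n_\lambda)$, however many users there are.

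Similarly, if the correlation matrix has rank $m$, then $(3/u)^{2m}$ balls suffice. In that case $D\lesssim m$ and $\Psi(k)\lesssim m+\sqrt{km}$ for all $n$.

\section{Extensions}
\label{sec:ext}
\subsection{General Outage Rules}
Suppose that the channel consists of a fixed number of independent copies of our model, representing antennas or subbands. A user is \textsc{on} if its vector of gain magnitudes lies in a fixed nonempty open set whose closure omits the origin. Then Theorem~\ref{thm:main} still holds, with $D$ computed for one copy and constants depending on the rule.

Indeed, the proof of Lemma~\ref{lem:hit} applies with $E_i$ enlarged to include all copies. A user is \textsc{off} when all its gains are small enough, so \eqref{eq:fade} holds with a different $q_0$. In Lemma~\ref{lem:service}, take $\chi$ to be a Lipschitz function of the magnitudes that lies between $0$ and the \textsc{on} indicator and has mean at least $\mu-s$.

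\subsection{Asymmetric Channels}
Let user $i$ have its own threshold, with erasure probability $p_i\in[p_-,p_+]$ for fixed $0<p_-\le p_+<1$. Suppose that $\max_ip_i=p_+$. On every sample path, $U$ lies between the delays of the symmetric systems with parameters $p_-$ and $p_+$. The throughput is likewise between theirs, and it is at most $1-p_+$. Hence Theorem~\ref{thm:main} holds with capacity $1-p_+$ and constants depending on $p_-$ and $p_+$. This covers fading channels that are simultaneously asymmetric, dependent and time-correlated.

\subsection{Non-Gaussian Dependence}
Lemma~\ref{lem:coarse} also gives a necessary condition for arbitrary joint erasure laws. Let the slots be independent and identically distributed, with common erasure probability $p$. In the proof, use all slots, take $X_t(i)=\mu-C_i[t]$, and replace $\rho_{ij}$ by $P(C_i[1]\ne C_j[1])$. Replace $G^\delta$ by a Gaussian vector with the covariance of $(C_i[1])_i$. Step 3 of the proof of Theorem~\ref{thm:excess}, with $f=0$, gives $\mu\E U-k\ge\Delta(k)$. Thus, if the users of $S$ pairwise disagree with probability more than $\delta$,
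\[
1+\E U-\frac{k}{1-p}\gtrsim\min\{\sqrt{\delta k\ln|S|},\,\delta k\}.
\]
To approach capacity as $k\to\infty$, it is therefore necessary that $\ln|S|=o(k)$ for every fixed $\delta>0$ and every such sequence of sets.

\section{Conclusion}
\label{sec:conc}
For outages of Gauss--Markov Rayleigh fading with any correlation across users, the mean decoding delay of RLNC is of order $k+\tau D$. The critical coding window is the coherence time multiplied by the multiuser diversity gain, and the logarithmic law for independent users is one case of this rule. For fixed coherence time, the widths $w_\eps$ determine the excess delay up to constants.

We have not determined the best constants, and we have assumed that all users share one time correlation. The outage assumption also matters: an additional independent loss of fixed probability at each user restores a delay of order at least $\ln n$. Finding the critical window when users have different Doppler spectra remains open.

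\begin{thebibliography}{99}
\bibitem{SES} B. T. Swapna, A. Eryilmaz, and N. B. Shroff, ``Throughput-delay analysis of random linear network coding for wireless broadcasting,'' arXiv:1101.3724, 2011.
\bibitem{VTL} P. Viswanath, D. N. C. Tse, and R. Laroia, ``Opportunistic beamforming using dumb antennas,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{EOMA} A. Eryilmaz, A. Ozdaglar, M. M\'edard, and E. Ahmed, ``On the delay and throughput gains of coding in unreliable networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{XW} N. Xie and S. Weber, ``Delay on broadcast erasure channels under random linear combinations,'' arXiv:1310.4412, 2013.
\bibitem{YS} Y. Yang and N. B. Shroff, ``Throughput of rateless codes over broadcast erasure channels,'' arXiv:1207.7298, 2012.
\bibitem{PV} Y. Plan and R. Vershynin, ``Dimension reduction by random hyperplane tessellations,'' \emph{Discrete Comput. Geom.}, vol. 51, 2014.
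\bibitem{OR} S. Oymak and B. Recht, ``Near-optimal bounds for binary embeddings of arbitrary sets,'' arXiv preprint, 2015.
\bibitem{BL} D. Bilyk and M. T. Lacey, ``Random tessellations, restricted isometric embeddings, and one bit sensing,'' arXiv preprint, 2015.
\bibitem{DMS} S. Dirksen, S. Mendelson, and A. Stollenwerk, ``Sharp estimates on random hyperplane tessellations,'' \emph{SIAM J. Math. Data Sci.}, vol. 4, 2022.
\bibitem{Neeman} J. Neeman, ``A multidimensional version of noise stability,'' \emph{Electron. Commun. Probab.}, vol. 19, 2014.
\bibitem{Borell} C. Borell, ``Geometric bounds on the Ornstein--Uhlenbeck velocity process,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 70, 1985.
\bibitem{Chatterjee} S. Chatterjee, ``An error bound in the Sudakov--Fernique inequality,'' arXiv preprint, 2005.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
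\bibitem{Talagrand} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014, ch. 2.
\bibitem{Dirksen} S. Dirksen, ``Tail bounds via generic chaining,'' \emph{Electron. J. Probab.}, vol. 20, 2015.
\bibitem{Royen} T. Royen, ``A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions,'' \emph{Far East J. Theor. Stat.}, vol. 48, 2014.
\bibitem{KLS} A. Klein, L. J. Landau, and D. S. Shucker, ``Decoupling inequalities for stationary Gaussian processes,'' \emph{Ann. Probab.}, vol. 10, 1982.
\bibitem{Nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol. 12, 1973.
\bibitem{Schoenberg} I. J. Schoenberg, ``Metric spaces and completely monotone functions,'' \emph{Ann. of Math.}, vol. 39, 1938.
\end{thebibliography}
\end{document}
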